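# Optimal Holding Accuracy for Tactile-based Blind Grasping

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind grasping controllers regulate a virtual frame computed from the joint angles. This paper determines how accurately the object itself can be held. The fingertips roll without slip near a given grasp, the torques are bounded, the sensor errors are at most $\delta$, and the disturbances obey a fixed small bound. Under a rank condition on the hand, the worst-case error of the best deterministic controller is found up to constant factors in two cases. If the touched surface has a continuous symmetry, the error over a time $T$ is $\delta+\delta^{3/2}T$ until it reaches a constant, with or without contact location sensors. In almost every three-fingered grasp of a positively curved object, the error over an infinite time is $\delta$ with such sensors and $\delta^{3/5}$ without them. The lower bounds allow exact models and exact force measurements. The matching controllers need no model of the object's shape, except that the one attaining $\delta^{3/5}$ uses the contact geometry of the initial grasp.

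## 1. Introduction

A hand that works without vision must infer the motion of an object from its own joints and fingertips. Shaw-Cortez, Oetomo, Manzie and Choong [1] call this setting tactile-based blind grasping. They apply PID control to a virtual frame attached to the fingertips, and give asymptotic and exponential stability results for the error of that frame. They also note that exponential stability tolerates small persistent disturbances, that noise may restrict the gains, and that rolling separates the frame from the object.

These observations raise the question of how far the guarantee can be carried from the frame to the object. The obstacle is that a small closed loop of the frame does not return the fingertips to the same points of the object. A disturbance of size $d$ can drive a loop of size $\delta$, too small to be sensed, in time $\sqrt{\delta/d}$. Each loop shifts the contacts by about $\delta^2$. Contacts that never slip can therefore imitate slip at the speed

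$$\rho=\delta^{3/2}d^{1/2}.$$

### Related Work

Virtual frames are used in [2, 3] and remain a basis for learning-based methods [4]. Recent controllers for the true pose use object models and vision [5], or learned estimators and exploratory motions [6]. Jia and Erdmann [7] gave conditions for local observability of an object rolling on a tactile palm, and Haidacher [8] estimated contact points and object position from the sensors of a hand. Those works do not give a lower bound on the error of all controllers.

Several tools used here are classical. The contact equations are due to Montana [9], and the brackets of rolling were studied by Li and Canny [10]. Drift from unresolved loops is the coning error of inertial navigation [11]. Approximation of forbidden paths by oscillating admissible ones is due to Sussmann and Liu [12], and its cost is quantified in [13, 14]. Lemma 2 is a version of that idea with bounded acceleration, proved by the second-order open mapping method [15]. Section 4 uses direct search [16] and the degenerate directions associated with abnormal curves [17].

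The contribution of this paper is the following set of matching upper and lower bounds on the pose error. Here $d$ is fixed and small, the hand satisfies Assumptions 1–3 below, and $T\ge\sqrt{\delta/d}$. Corollary 1 gives the precise statement.

| Grasp | Joint angles and contact locations | Joint angles |
|---|---|---|
| Symmetric surface, $T\le c\delta^{-3/2}$ | $\delta+\delta^{3/2}T$ | $\delta+\delta^{3/2}T$ |
| Generic, three fingers, $T\le\infty$ | $\delta$ | $\min\{\delta+\delta^{3/2}T,\ \delta^{3/5}\}$ |

Thus for a ball, or a prism held by its sides, no controller gives a time-uniform pose error that tends to zero with the sensor error. For a generic object such a guarantee is possible, and the table measures what contact sensing adds to it.

### Notation

All quantities are dimensionless, and $t_*=\sqrt{\delta/d}$, so that $\rho=\delta^2/t_*$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on the grasp but not on $\delta$ or $T$. Before Section 4.3 they are also independent of $d$.

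Differentials are written $\mathrm d$, the time-one flow of a vector field $X$ is $\exp(X)$, and $\mathbf 1_j$ is the $j$th basis vector of $\mathbb R^6$. Functions $\phi,\psi\in C_c^\infty(0,1)$ with $\int\phi\psi'=1$ are fixed throughout. So is a smooth step $S$ from $0$ to $1$ on $[0,1]$ that is constant near both ends.

## 2. System Model

### 2.1 Hand-Object System

A hand with $n\ge3$ fingers of three joints each holds a rigid object. Let $q\in\mathbb R^{3n}$ be the joint vector. Let $x_o\in\mathbb R^6$ be local coordinates of the object pose, with $x_o=0$ initially, and let $V_o$ be the object twist. The configurations $z=(q,x_o)$ in which every fingertip touches the object form a manifold $\mathcal M$ of dimension $2n+6$.

Contact $i$ has position $p_i$, outward object normal $\nu_i$, tangent plane $T_i$, and orthogonal projection $\Pi_i$ onto $T_i$. The sum of the fingertip and object curvature forms is $K_i=K_{f_i}+K_{o_i}$. With hand Jacobian $J_h$ and grasp map $G$, the slip velocity of a motion in $\mathcal M$ is

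$$\sigma(\dot z)=J_h\dot q-G^TV_o\in T_1\oplus\dots\oplus T_n .$$

A curve is *rolling* if it is tangent to $D=\operatorname{Ker}\sigma$. As in [1], the dynamics are

$$M_h\ddot q+b_h=u-J_h^Tf_c+\tau_e,\qquad M_o\dot V_o+b_o=Gf_c+w_e,\qquad \sigma(\dot z)=0. \tag{1}$$

Here $u$ is the joint torque, $f_c$ is the contact force, and $\tau_e,w_e$ are disturbances. The inertia matrices are positive definite. The smooth terms $b_h,b_o$ contain the Coriolis forces, gravity and viscous joint friction.

The operating region $\mathcal Z\subset\mathcal M$ is a fixed closed coordinate ball centered at the initial configuration $z_0$. The torque and speed limits are $|u|\le U$ and $|\dot z|\le\bar v$.

**Assumption 1.** On a neighborhood of $\mathcal Z$, the surfaces at the contacts are smooth and convex, each $K_i$ is positive definite, $J_h$ is invertible, and the contacts are not collinear.

**Remark 1.** It follows that $\sigma$ is onto, $\mathrm dx_o$ is an isomorphism on $D$, and $\mathrm dq$ is injective on $D$.

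**Assumption 2.** The system starts at rest at $z_0$. Without disturbances, a torque $u_0$ with $|u_0|<U$ holds it there with contact forces in the interior of the friction cones.

For $X\in D$, let $\varpi_i(X)$ be the angular velocity of fingertip $i$ relative to the object.

**Assumption 3.** At each point of $\mathcal Z$, the vectors $\big(\Pi_i(\varpi_i(X)\times\varpi_i(Y))\big)_{i=1}^n$ with $X,Y\in D$ span $T_1\oplus\dots\oplus T_n$.

**Remark 2.** This rank condition does not involve the curvature of the object. Section 5 verifies it near almost every grasp by three, four or five revolute fingers.

The following lemma shows that the condition allows loops to produce any slip.

**Lemma 1.** *Under Assumption 1, for $X,Y\in D$,*

$$\mathrm d\sigma_i(X,Y)=\nu_i\times K_i^{-1}\Pi_i\big(\varpi_i(X)\times\varpi_i(Y)\big). \tag{2}$$

*Hence Assumption 3 implies $D+[D,D]=T\mathcal M$ near $\mathcal Z$.*

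*Proof.* Drop the index $i$. During rolling, the two material points in contact have a common velocity $v$, and the contact moves over both surfaces with velocity $s=\dot p-v$. Computing $\dot\nu$ on each body gives $s=K^{-1}(\varpi\times\nu)$.

Consider a two-parameter rigid motion with angular velocities $\omega_1,\omega_2$ and velocity fields $v_1,v_2$. At a fixed point of space,

$$\partial_1v_2-\partial_2v_1=\omega_1\times v_2-\omega_2\times v_1.$$

Evaluation at the moving point $p$ adds $\omega_2\times\partial_1p-\omega_1\times\partial_2p$, for a total of $\omega_2\times s_1-\omega_1\times s_2$. Subtracting the expression for the object from that for the fingertip yields

$$\mathrm d\sigma(X,Y)=\varpi(Y)\times s(X)-\varpi(X)\times s(Y).$$

The normal part vanishes because $K$ is symmetric. The tangential part is $\nu\times[(\nu\cdot\varpi(Y))s(X)-(\nu\cdot\varpi(X))s(Y)]$, which is (2) by the triple product identity. Finally, $\sigma([X,Y])=-\mathrm d\sigma(X,Y)$ for sections of $D$. ∎

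### 2.2 Problem Formulation

#### Task Frame Definition

A *task frame* at $z_*\in\mathcal M$ is a smooth map $x$ into $\mathbb R^6$ such that $x(z_*)=0$ and $\mathrm dx$ is invertible on $D$. For $a\in\mathbb R^6$, let $X_a$ be the section of $D$ with $\mathrm dx(X_a)=a$. A path of $x$ and an initial configuration determine a unique rolling curve, called the *lift* of the path.

Choose coordinates $\zeta\in\mathbb R^{2n}$ on $\{x=0\}$ centered at $z_*$, and assign the coordinates $(x,\zeta)$ to $\exp(X_x)(0,\zeta)$. Rolling then reads $\dot\zeta=\Gamma(x,\zeta)\dot x$, where $\Gamma(x,\zeta)x=0$. This identity forces $\Gamma(0,\zeta)=0$ and makes the part linear in $x$ antisymmetric. Therefore

$$\dot\zeta=\tfrac12\kappa(x,\dot x)+O\big((|x|+|\zeta|)\,|x|\,|\dot x|\big),\qquad \kappa(a,b)=\mathrm d\zeta\big([X_a,X_b](z_*)\big). \tag{3}$$

Under Assumption 3, the values of $\kappa$ span $\mathbb R^{2n}$.

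#### Control Objective

Two sensor maps are considered. The first is $h_q=q$. The second, $h_c$, consists of $q$ and the contact locations in the fingertip frames. The controller receives $h(z)+\eta$, together with the exact contact forces in the fingertip frames. There is no separate velocity sensor. The errors and disturbances are arbitrary measurable signals satisfying

$$|\eta(t)|\le\delta,\qquad |(\tau_e(t),w_e(t))|\le d. \tag{4}$$

A *controller* is any deterministic causal map from these measurements to torques with $|u|\le U$. It may depend on $\delta,d,T,z_0$ and the full model. It *achieves accuracy $\alpha$ up to time $T$* if, for all signals (4):

- the closed loop with (1) has a solution up to time $T$;
- every solution on an initial subinterval stays in $\mathcal Z$, respects the speed limit and the friction cones, and satisfies $|x_o|\le\alpha$.

**Problem 1.** Determine the infima $E_q(T)\ge E_c(T)$ of the achievable accuracies for the two sensor maps.

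A grasp is *regular* if $\mathrm dh_c(z_0)$ is injective. It is *symmetric* if some nonzero twist fixed in the object has a velocity field tangent to the object surface at all points touched in a neighborhood of $\mathcal Z$. A symmetric grasp is *balanced* if the motions generated by this twist also preserve the center of mass and the inertia tensor. A homogeneous body of revolution gives a balanced grasp.

## 3. Performance Limits

The lower bounds come from constructing a second motion with the same sensor record as the undisturbed one. The controller may move the fingers however it likes, so the construction must be uniform over moving trajectories. The next lemma provides this.

**Lemma 2.** *Let Assumptions 1 and 3 hold on a compact neighborhood $\mathcal Z'$ of $\mathcal Z$, and fix $C_0$. There are $c,C$ with the following property. Let $0<\epsilon,t_*\le c$, let $T$ be a multiple of $t_*$, and let $\bar z:[0,T]\to\mathcal Z'$ be a $C^1$ curve with*

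$$|\dot{\bar z}|\le C_0,\qquad |\sigma(\dot{\bar z})|\le c\epsilon^2/t_* .$$

*Then some rolling curve $z^\sharp$ agrees with $\bar z$ at all multiples of $t_*$ and satisfies $|z^\sharp-\bar z|\le C\epsilon$. The difference $\xi=x_o(z^\sharp)-x_o(\bar z)$ is smooth, vanishes near those times, and obeys $|\dot\xi|\le C\epsilon/t_*$ and $|\ddot\xi|\le C\epsilon/t_*^2$.*

*Proof.* It suffices to treat one interval of length $t_*$, rescaled to $[0,1]$. Suppose that the rescaled curve is within $r$, in $C^1$, of a constant $z_*\in\mathcal Z'$. The argument below works for a sufficiently small $r=r(z_*)$. By compactness, finitely many $z_*$ cover all cases once $t_*$ is small.

Use the task frame $x_o-x_o(z_*)$. For $\xi\in C_c^\infty((0,1),\mathbb R^6)$, let $F(\xi)$ be the final value of $\zeta$ on the lift of $x_o(\bar z)+\xi$ from $\bar z(0)$. The slip bound and Gronwall's inequality give

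$$|F(0)-\zeta(\bar z(1))|\le Cc\epsilon^2. \tag{5}$$

The endpoint of a lift depends smoothly on its initial point and on the $C^1$ path. At the constant path its quadratic term is given by (3). Hence, with the $C^1$ norm,

$$F(\xi)=F(0)+\mathcal L\xi+\tfrac12\int_0^1\kappa(\xi,\xi')+O\big((r+\|\xi\|)\|\xi\|^2\big), \tag{6}$$

where $\mathcal L$ is linear and depends on $\bar z$.

The linear term is removed as follows. Choose pairs $(a_j,b_j)$, $1\le j\le2n$, such that the vectors $\kappa(a_j,b_j)$ form a basis. Fix pairwise disjoint subintervals $I_{jl}$ of $(0,1)$ for $1\le l\le4n+1$. Let $\phi_{jl},\psi_{jl}$ be copies of $\phi,\psi$ reparametrized to $I_{jl}$. For each $j$, the conditions

$$\mathcal L\Big(\sum_l\lambda_l\phi_{jl}\,a_j\Big)=0,\qquad \mathcal L\Big(\sum_l\lambda_l\psi_{jl}\,b_j\Big)=0$$

are $4n$ linear equations in $4n+1$ unknowns. Take a unit solution, and put $\phi_j=\sum_l\lambda_l\phi_{jl}$ and $\psi_j=\sum_l\lambda_l\psi_{jl}$. Then $\int\phi_j\psi_j'=1$, and the $C^2$ norms of these functions are bounded independently of $\bar z$.

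For $y$ in the closed unit ball of $\mathbb R^{2n}$, set $\xi_y=\epsilon\sum_j(\phi_ja_j+y_j\psi_jb_j)$. Equation (6) becomes

$$F(\xi_y)-F(0)=\epsilon^2\Big(\sum_jy_j\kappa(a_j,b_j)+O(r+\epsilon)\Big).$$

For small $r$ and $\epsilon$, Brouwer's theorem shows that these values cover a ball about zero of radius proportional to $\epsilon^2$. If $c$ is small in (5), some $y$ therefore gives the endpoint $\bar z(1)$. The bound on $z^\sharp-\bar z$ follows from Gronwall's inequality. ∎

**Theorem 1.** *Under Assumptions 1–3, there is $c>0$ such that the following hold whenever $0<d\le1$, $0<\delta\le cd$ and $T\ge t_*$.*

*(a) $E_c(T)\ge c\delta$.*

*(b) For a symmetric grasp, $E_c(T)\ge c\min\{\rho T,d\}$. For a balanced grasp, $E_c(T)\ge c\min\{\rho T,1\}$.*

*(c) If $n\le5$ and the contact normal lines are linearly independent as wrenches throughout $\mathcal Z$, then $E_q(T)\ge c\min\{\rho T,\rho^{2/5},d\}$.*

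*Proof.* By monotonicity in $T$, it suffices to treat finite multiples of $t_*$. Suppose that a controller achieves accuracy $\alpha$. Let $z(t)$ be a closed-loop solution with zero errors and disturbances. Its state and torque are bounded, so its acceleration and contact forces are bounded by (1).

Let $z^\sharp$ be another rolling curve with the same initial state and Lipschitz velocity. Substitute it into (1), keeping the torque and the fingertip-frame contact forces of $z$, and solve for $\mathcal R=(\tau_e,w_e)$. This residual is a smooth function of $(z^\sharp,\dot x_o^\sharp,\ddot x_o^\sharp)$ and of the retained torque and forces. It vanishes along $z$. If

$$|\mathcal R|\le d,\qquad |h(z^\sharp)-h(z)|\le\delta, \tag{7}$$

then the error $\eta=h(z)-h(z^\sharp)$ reproduces the record of $z$. In that case $z^\sharp$ is also a closed-loop solution, so $|x_o^\sharp|\le\alpha$. Below, $\epsilon=c_1\delta$ with $c_1$ small, so that $\epsilon/t_*^2=c_1d$.

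*Part (a).* On $[0,t_*]$, let $z^\sharp$ be the lift of $x_o+\epsilon\phi(t/t_*)\mathbf 1_1$. Then $|z^\sharp-z|\le C\epsilon$ and $|\mathcal R|\le C\epsilon/t_*^2$, so (7) holds. Thus $2\alpha\ge\epsilon\max|\phi|$.

*Part (b).* Let $\Psi_\theta$ move the object by $\theta$ along its symmetry while leaving the hand fixed. For small $\theta$, this map preserves $h_c$ and takes rolling curves to rolling curves. By compactness,

$$|x_o(\Psi_\theta z)-x_o(z)|\ge c_2|\theta|. \tag{8}$$

Suppose that $\alpha\le c_3\min\{\rho T,d\}$, with $c_3$ small in terms of $c_1,c_2$. Define

$$\theta(t)=\frac{3\alpha}{c_2}S(t/T),\qquad \bar z(t)=\Psi_{\theta(t)}z(t). \tag{9}$$

Then $|\dot\theta|\le Cc_3\rho$ and $|\ddot\theta|\le Cc_3\rho/t_*=Cc_3\delta d$. The slip of $\bar z$ is $O(|\dot\theta|)$, while $\epsilon^2/t_*=c_1^2\rho$. Lemma 2 therefore gives a rolling curve $z^\sharp$ with $|h_c(z^\sharp)-h_c(z)|\le C\epsilon$ and

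$$|\mathcal R|\le C\big(\epsilon/t_*^2+|\dot\theta|+|\ddot\theta|+|\theta|\big)\le d. \tag{10}$$

Thus (7) holds. But $z^\sharp(T)=\bar z(T)$, so (8) gives $|x_o^\sharp(T)|\ge2\alpha$, a contradiction.

In the balanced case, $\mathcal R$ vanishes along $\Psi_\theta z$ for every small constant $\theta$. The term $|\theta|$ can then be removed from (10), and $\alpha\le c_3\min\{\rho T,1\}$ already gives the contradiction.

*Part (c).* The kernel of $\mathrm dq$ consists of the object twists with zero normal velocity at every contact. It has constant dimension $6-n\ge1$ near the ball $\mathcal Z$, so it has a nowhere vanishing smooth section. The flow $\Phi_\theta$ of this section preserves $q$, but it need not preserve rolling. To correct this, use the task frame $x_o$ and define, for small $|x_o(z)|$,

$$\Psi_\theta(z)=\exp(X_{x_o(z)})\circ\Phi_\theta\circ\exp(-X_{x_o(z)})(z).$$

Inequality (8) holds because the section has nonzero object twist.

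The map $\Psi_0$ is the identity. On $\{x_o=0\}$, the map $\Psi_\theta$ preserves $q$. Its differential also preserves $D$ there, since it sends $\exp(sX_a)z$ to $\exp(sX_a)\Phi_\theta z$. A smooth function that vanishes both at $\theta=0$ and at $x_o=0$ is $O(|\theta||x_o|)$. Along the rolling curve $z$, it follows that

$$|q(\Psi_\theta z)-q(z)|\le C|\theta||x_o|,\qquad |\sigma(\mathrm d\Psi_\theta\,\dot z)|\le C|\theta||x_o||\dot x_o|. \tag{11}$$

Extend $x_o$ by zero to negative times. Since $|x_o|\le\alpha$ and $|\ddot x_o|\le C$, Taylor's formula over a backward step $\sqrt\alpha$ gives $|\dot x_o|\le C\sqrt\alpha$.

Now suppose that $\alpha\le c_3\min\{\rho T,\rho^{2/5},d\}$, and define $\bar z$ by (9). By (11),

$$|\sigma(\dot{\bar z})|\le C(|\dot\theta|+\alpha^{5/2})\le Cc_3\rho,\qquad |q(\bar z)-q(z)|\le C\alpha^2\le Cc_3\delta .$$

Lemma 2 and (10) again give (7), now with $h=h_q$, and the same contradiction follows. ∎

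**Remark 3.** The proof never uses the friction cones. The bounds therefore persist when friction is unlimited.

## 4. Proposed Solution

### 4.1 Proposed Controller

Choose $H\in\mathbb R^{6\times3n}$ such that $x=H(q-q_0)$ is a task frame at $z_0$, where $q_0=q(z_0)$. One choice is $H=(G^T)^\dagger J_h$ at $z_0$, with $\dagger$ the pseudoinverse and moments taken about any convenient point. Any sufficiently close approximation also works.

Let $\tilde q$ be the measured joint vector, and let $x_r$ be a reference satisfying

$$x_r(0)=\dot x_r(0)=0,\qquad |\dot x_r|\le d/2,\qquad |\ddot x_r|\le d. \tag{12}$$

With $e=H(\tilde q-q_0)-x_r$, the control is the filtered PID law

$$u=u_0-H^T\Big(\frac{e}{t_*^2}+\frac{\dot e_f}{t_*}+\frac{k}{t_*^3}\int_0^te\Big),\qquad t_*\dot e_f=e-e_f,\quad e_f(0)=0. \tag{13}$$

Here $k=1/(1+\bar m)$, where $\bar m$ is any upper bound on the task-frame inertia at $z_0$.

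**Remark 4.** In the tuning rule of [1], all three gains grow at the same rate. In (13) they grow as different powers of $1/t_*$, which is set by the ratio of disturbance to sensor error.

### 4.2 Stability Analysis

The first step is a tracking bound for the task frame.

**Lemma 3.** *Under Assumptions 1 and 2, there are $c,C$ and a neighborhood $\mathcal N\subset\mathcal Z$ of $z_0$ with the following property. Let $d\le c$ and $\delta\le cd$, and let $x_r$ satisfy (12). As long as $z\in\mathcal N$, the control (13) respects the torque, speed and friction limits, and*

$$|x-x_r|\le C\delta,\qquad |\dot x-\dot x_r|\le C\delta/t_*. \tag{14}$$

*Proof.* Write $u=u_0+H^Tv$. Projection of (1) onto $D$ eliminates $f_c$ and gives, while $|\dot x|\le d$,

$$M(z)\ddot x=v+\gamma(z)+O(d).$$

The inertia $M$ is positive definite, and $\gamma$ is smooth with $\gamma(z_0)=0$. Introduce

$$y=\frac{x-x_r}{\delta},\qquad y_f=\frac{e_f}{\delta},\qquad y_I=\frac1{\delta t_*}\int_0^te-\frac{\gamma(z)}{kd}.$$

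With primes denoting derivatives in $t/t_*$,

$$M(z)y''=-2y+y_f-ky_I+O(1),\qquad y_f'=y-y_f+O(1),\qquad y_I'=y+O(1).$$

Freeze $M$ at $z_0$. Each eigenvalue $m\le\bar m$ gives the characteristic polynomial

$$ms^4+ms^3+2s^2+(1+k)s+k.$$

Its Hurwitz condition is $1-k^2>mk$, which holds because $1-k=\bar mk$. A strict quadratic Lyapunov function for the frozen system remains valid for all $M(z)$ if $\mathcal N$ is small. The initial state is zero, so $y,y',y_f,y_I$ are bounded by a constant.

This proves (14). It also gives $|\dot x|\le d/2+Cdt_*<d$, so the speed condition persists. Finally, $\ddot x=O(d)$ and $v=O(d+|z-z_0|)$. By (1), $f_c$ is within $O(d+|z-z_0|)$ of its equilibrium value. Assumption 2 gives the stated limits when $c$ and $\mathcal N$ are small. ∎

**Theorem 2.** *Under Assumptions 1 and 2, let $d\le c$, $\delta\le cd$ and $T\le c/\rho$. The control (13) with $x_r=0$ achieves accuracy $C(\delta+\rho T)$ up to time $T$.*

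*Proof.* While $z\in\mathcal N$, equations (3) and (14) give $|x|\le C\delta$ and $|\dot\zeta|\le C\delta^2/t_*=C\rho$. Hence $|z-z_0|\le C(\delta+\rho t)$. For small $c$, the trajectory cannot leave $\mathcal N$ before time $T$. ∎

### 4.3 Drift Compensation with Tactile Sensing

From here on, $d$ is fixed as in Lemma 3, constants may depend on it, and $\delta$ is sufficiently small.

Drift that can be measured can be cancelled with deliberate loops. Let $\alpha$ be either $\delta$ or $\delta^{3/5}$. A *reading of accuracy $\alpha$* is a procedure whose reference starts and ends at rest at zero and obeys the bounds in (12). When started with $|\zeta|\le\alpha^{2/3}$, it must:

1. keep $z\in\mathcal N$ and $|x_o|\le C(\alpha+|\zeta|)$;
2. produce a net change of $O(\alpha)$ in $\zeta$;
3. return $\Lambda\zeta+r_*+O(\alpha)$.

Here $\zeta$ is the starting value, $\Lambda$ is a fixed injective matrix, and $r_*$ is an offset that may depend on $\delta$. The controller need not know $\Lambda$ or $r_*$.

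Let $k_s\ge1$ be a gain. For distinct $j,l\in\{1,\dots,6\}$, *maneuver* $(j,l)$ consists of $\lceil\alpha/(k_s\delta^2)\rceil$ repetitions of the loop

$$x_r=k_s\delta\big(\phi(t/t_1)\mathbf 1_j+\psi(t/t_1)\mathbf 1_l\big),\qquad t_1=C\sqrt{k_s}\,t_*.$$

The constant depends only on $\phi,\psi$ and ensures $|\ddot x_r|\le d$. The speed bound in (12) holds for small $\delta$.

The *search controller* uses (13), stores an initial reading $r_0$, and repeats the following round. For each ordered pair $(j,l)$ it performs maneuver $(j,l)$, takes a reading $r_{jl}$, and performs maneuver $(l,j)$. It then performs a maneuver for which $|r_{jl}-r_0|$ was smallest.

**Lemma 4.** *Under Assumptions 1–3, suppose that readings of accuracy $\alpha$ are available. For every sufficiently large fixed $k_s$ and all sufficiently small $\delta$, the search controller achieves accuracy $Ck_s\alpha$ for all time.*

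*Proof.* Put $\kappa_{jl}=\kappa(\mathbf 1_j,\mathbf 1_l)$. Over one loop, (14) gives

$$\tfrac12\int\kappa(x,\dot x)\,\mathrm dt=k_s^2\delta^2\kappa_{jl}+O(k_s^{3/2}\delta^2).$$

While $|\zeta|\le\alpha^{2/3}$, the remainder in (3) adds $O((k_s\delta+\alpha^{2/3})k_s^2\delta^2)$. With $s=k_s\alpha$ and $\delta$ small, a maneuver therefore changes $\zeta$ by

$$s\big(\kappa_{jl}+O(k_s^{-1/2})\big).$$

Use the Euclidean norm $\|\zeta\|=|\Lambda\zeta|$. The distance of a reading from $r_0$ equals this norm up to $O(\alpha)$. Since $\kappa_{lj}=-\kappa_{jl}$, a round that starts at $\zeta$ ends at $\zeta^+$ with

$$\|\zeta^+\|\le\min_{j\ne l}\|\zeta+s\kappa_{jl}\|+Csk_s^{-1/2}.$$

The $\kappa_{jl}$ form a symmetric spanning set. Hence there are $c_4,R>0$ such that the minimum is at most $\|\zeta\|-c_4s$ whenever $\|\zeta\|\ge Rs$. Choose $k_s$ with $Ck_s^{-1/2}\le c_4$. A round then cannot increase $\|\zeta\|$ unless it starts below $Rs$.

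Outside the readings, $\zeta$ varies by $O(s)$ during a round. By induction, $|\zeta|\le Cs<\alpha^{2/3}$ at all such times, which justifies the estimates used. The pose bound follows, using property 1 during the readings. ∎

**Theorem 3.** *Under Assumptions 1–3, a regular grasp satisfies $E_c(\infty)\le C\delta$.*

*Proof.* When $x_r=0$, equation (14) gives $x=O(\delta)$. A sample of the sensors is then $h_c(z_0)+\partial_\zeta h_c(z_0)\zeta+O(\delta+|\zeta|^2)$. This is a reading of accuracy $\delta$, so Lemma 4 applies. ∎

### 4.4 Drift Compensation with Joint Sensing Only

Without contact locations, part of $\zeta$ must be found by moving the object. A test motion of size $\alpha$ converts a pose offset $\alpha$ into a joint displacement of order $\alpha^2$, which suggests a limit of $\sqrt\delta$. Repeating a general loop accumulates the signal, but also the tracking error. The loops below are chosen so that the leading tracking error has no effect on the measured quantity.

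For an internal force $f\in\operatorname{Ker}G(z_0)$, define the skew form $\Omega_f=f\cdot\mathrm d\sigma$ on $D(z_0)$, and the linear function $\ell=f^TJ_h(z_0)q$ of the joints. At $z_0$ one has $\mathrm d\ell=f\cdot\sigma$, so

$$\mathrm d\ell([X_a,X_b])(z_0)=-\Omega_f(X_a,X_b). \tag{15}$$

A *probe* is a triple $(f,a,b)$ such that $X_a(z_0),X_b(z_0)\in\operatorname{Ker}\Omega_f$. Given a probe, choose $g\in\mathbb R^6$ so that

$$Z=[X_a,X_b]+X_g$$

has zero object twist at $z_0$. The *signal* of the probe is the function $\mu=\mathrm d\ell(Z)$. A grasp is *probeable* if finitely many signals, together with $q$, have an injective differential at $z_0$.

**Theorem 4.** *Under Assumptions 1–3, a probeable grasp satisfies $E_q(\infty)\le C\delta^{3/5}$.*

*Proof.* By Lemma 4, it suffices to construct a reading of accuracy $\alpha=\delta^{3/5}$. Put

$$L=\lceil\delta^{-4/5}\rceil,\qquad \beta=L\alpha^2\asymp\delta^{2/5}=\alpha^{2/3}.$$

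Fix a probe and start with $|\zeta|=O(\beta)$. Let the reference perform the cycles

$$x_r=\alpha\big(\phi(s)a+\psi(s)b\big)+\alpha^2\big(j+S(s)\big)g,\qquad 0\le s\le1,\quad 0\le j<L.$$

Each takes time $C\sqrt\alpha$, so that the bounds in (12) hold. The total duration is $O(\delta^{-1/2})$, and the total path length is $O(\delta^{-1/5})$.

*Ideal motion.* Let $P_{t,t'}$ be the flow of $X_{\dot x_r}$ from time $t'$ to time $t$. Taylor expansion in $\alpha$ shows that one cycle is $\mathrm{id}+\alpha^2Z+O(\alpha^3)$, and that part of a cycle is $\mathrm{id}+O(\alpha)$. Both estimates hold in $C^1$ near $z_0$. Composition gives, again in $C^1$,

$$P_{t,t'}=\mathrm{id}+O(\beta),\qquad P_{t,0}=\mathrm{id}+j\alpha^2Z+O(\beta^2)\ \text{ after $j$ cycles}. \tag{16}$$

*Tracking error.* Let $\tilde x=x-x_r$ and $\hat z=\exp(-X_{\tilde x})z$. Then $|\hat z-z|=O(\delta)$, and $\hat z=(0,\zeta)$ whenever $x_r=0$. Expansion of the pushforward gives

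$$\dot{\hat z}=X_{\dot x}+[X_{\tilde x},X_{\dot x}]-X_{\dot{\tilde x}}+O\big(|\tilde x|^2|\dot x|+|\tilde x||\dot{\tilde x}|\big),$$

where the subscripts are held constant in the bracket. By (14),

$$\dot{\hat z}=X_{\dot x_r}(\hat z)+\Delta,\qquad \Delta=[X_{\tilde x},X_{\dot x_r}](\hat z)+O(\delta^{3/2}).$$

In particular, $\int|\Delta|=O(\delta^{4/5})$. For any smooth function $F$, differentiating $F(P_{t,t'}\hat z(t'))$ in $t'$ yields

$$F(\hat z(t))-F(P_{t,0}\hat z(0))=\int_0^t\mathrm d(F\circ P_{t,t'})\,\Delta(t')\,\mathrm dt'. \tag{17}$$

Taking coordinates for $F$ shows that $\hat z(t)=P_{t,0}\hat z(0)+O(\delta^{4/5})$. Thus $z$ stays within $O(\beta)$ of $z_0$, and hence in $\mathcal N$. Since $\mathrm dx_o(Z)(z_0)=0$, equation (16) also gives

$$|x_o|\le C\big(|\zeta|+\alpha+\beta^2+\delta^{4/5}\big)\le C(|\zeta|+\alpha).$$

*Cancellation.* Now take $F=\ell$ in (17). The $O(\delta^{3/2})$ part of $\Delta$ contributes $O(\delta)$. In the bracket part, replace $\mathrm d(\ell\circ P_{t,t'})$ by $\mathrm d\ell(z_0)$ and evaluate the bracket at $z_0$. This costs $O(\beta\delta^{4/5})=O(\delta^{6/5})$. By (15), what remains is

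$$-\int\Omega_f(X_{\tilde x},X_{\dot x_r})\,\mathrm dt'.$$

The $a$ and $b$ terms of $\dot x_r$ contribute nothing, whatever the tracking error, because they lie in the kernel of $\Omega_f$. The $g$ term contributes $O(\delta\beta)$. The entire error in $\ell$ is therefore $O(\delta)$.

*Reading.* Let $P$ be the flow over all $L$ cycles. The measured change in $\ell$, divided by $\beta$, equals

$$\beta^{-1}(\ell\circ P-\ell)(0,\zeta)+O(\delta/\beta).$$

By (16), the function $\beta^{-1}(\ell\circ P-\ell)$ is within $O(\beta)$ of $\mu$ in $C^1$. The measured quotient is thus a constant plus

$$\partial_\zeta\mu(z_0)\zeta+O\big(\beta|\zeta|+|\zeta|^2+\delta/\beta\big)=\partial_\zeta\mu(z_0)\zeta+O(\alpha).$$

Next, run the reference backward. The ideal flow returns exactly, so the same estimates bound the pose and show that the net change of $\zeta$ is $O(\delta^{4/5})$. Sampling $q$ and then carrying out this procedure for each probe gives a reading with the injective matrix $\Lambda=\partial_\zeta(q,\mu_1,\mu_2,\dots)(z_0)$. ∎

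**Remark 5.** The probes are computed from the hand kinematics and the contact points, normals and curvature forms at $z_0$. The controllers of Theorems 2 and 3 need only the quantities in (13) and, for Theorem 3, the bound $\delta$ and a large gain $k_s$.

## 5. Results

This section verifies the geometric hypotheses and combines the bounds.

### 5.1 Generic Grasps

Identify $D(z_0)$ with the object twists $(v,\omega)$, and put $v_i=v+\omega\times p_i$. Then

$$\varpi_i=A_iv_i-\omega,$$

where $A_i$ maps the velocity of fingertip $i$ at the contact to its angular velocity. The matrix $A_i$ is a rational function of the joint axes.

Revolute fingers realize an open set of these matrices. Indeed, let $A$ be invertible with $A+A^T$ nondegenerate and indefinite. There is a basis of vectors $w$ with $w\cdot Aw=0$. For each, the twist with velocity $w$ at the contact and angular velocity $Aw$ is a pure rotation, which can serve as a joint. Consequently, a nonzero polynomial in the $A_i$ is nonzero for almost all revolute joint axes.

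**Lemma 5.** *Let $3\le n\le5$, and let every set of at most four contact points be affinely independent. Then the condition in Assumption 3 holds near $z_0$ for almost all revolute joint axes.*

*Proof.* It suffices to find one choice of the $A_i$ with full rank. Taking $A_i=\lambda I$ with $\lambda\to\infty$ reduces this to showing that

$$\sum_it_i\cdot\big((v+\omega\times p_i)\times(v'+\omega'\times p_i)\big)\equiv0$$

forces all the vectors $t_i$ to vanish. The terms in $(v,v')$, $(v,\omega')$ and $(\omega,\omega')$ give

$$\sum t_i=0,\qquad \sum t_ip_i^T=\Big(\sum t_i\cdot p_i\Big)I,\qquad \sum(t_i\cdot p_i)p_i=0.$$

Taking the trace of the middle equation shows that $\sum t_ip_i^T=0$. This settles $n\le4$.

For $n=5$, it gives $t_i=\lambda_it$, where $(\lambda_i)$ is the unique affine relation among the points, up to scale, and has no zero entry. The numbers $\lambda_i(t\cdot p_i)$ form another affine relation. Hence $t\cdot p_i$ is independent of $i$, and $t=0$. ∎

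For three fingers, the probes are found on a plane cubic curve.

**Lemma 6.** *Let $n=3$. Fix linearly independent normals, convex fingertip shapes, and positive definite forms $K_{o_i}$. For almost all contact points, revolute joint axes, and cubic Taylor coefficients of the object surface at the contacts, the grasp is regular and probeable.*

*Proof.* *Hidden twists.* Let $\Xi=(v,\omega)$ lie in the three-dimensional space $\operatorname{Ker}\mathrm dq(z_0)$, so that $\nu_i\cdot v_i=0$. Contact $i$ moves over the object with a velocity $s_i$, and over the fingertip with velocity $s_i+v_i$. Differentiating the normal gives

$$K_is_i=-\omega\times\nu_i-K_{f_i}v_i.$$

For almost all contact points, both $\Xi\mapsto(s_1,s_2)$ and $\Xi\mapsto(s_i+v_i)_{i}$ are injective. These are rank conditions polynomial in the $p_i$, so they can be checked at the formal value $p_1=p_2=p_3=0$. There $v=0$, and $s_1=s_2=0$ forces $\omega=0$. Injectivity of the second map is regularity. It may also be assumed that no normal is parallel to the plane of the contacts.

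*The cubic.* Put $t_i=K_i^{-1}(f_i\times\nu_i)$. By (2),

$$\Omega_f(X,Y)=\sum_it_i\cdot\big(\varpi_i(X)\times\varpi_i(Y)\big).$$

Let $\operatorname{sp}(Y)=(\nu_i\cdot\varpi_i(Y))_i\in\mathbb R^3$ be the vector of contact spins. Suppose that this map is onto, and fix a basis of its kernel $\mathcal X$. For $X\in\mathcal X$,

$$\Omega_f(X,Y)=\operatorname{sp}(Y)^TQ(t)X,\qquad (Q(t)X)_i=(\nu_i\times t_i)\cdot\varpi_i(X). \tag{18}$$

The determinant $\mathcal T(t_1,t_2,t_3)=\det Q(t)$ is trilinear.

Parametrize $f$ by the squeezes $\lambda_1,\lambda_2,\lambda_3$ along the sides of the contact triangle, with side $i$ opposite contact $i$. Each $t_i$ is an invertible linear function of the two squeezes at that contact. Substitution therefore maps the eight-dimensional space of trilinear forms onto the seven-dimensional space of cubic forms in $\lambda$ without pure cubes. Let $\mathcal C$ span the kernel, and let $\mathcal P(\lambda)$ be the image of $\mathcal T$.

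For operators $B_i$ on $T_i$, write

$$\mathcal T_B=\mathcal T(B_1t_1,t_2,t_3)+\mathcal T(t_1,B_2t_2,t_3).$$

For almost all joint axes, the following hold:

1. The map $\operatorname{sp}$ is onto.
2. The complex projective cubic $\mathcal P=0$ is nonsingular.
3. If $B_1,B_2$ are traceless, each $K_iB_i$ is symmetric, and $\mathcal T_B\in\operatorname{span}\{\mathcal T,\mathcal C\}$, then $B_1=B_2=0$.

Each is ensured by the nonvanishing of a minor or discriminant rational in the $A_i$, so one example suffices. Take each $A_i$ with range in $T_i$. Then property 1 holds, $\mathcal X$ is the space of translations, and row $i$ of $Q$ is an arbitrary linear function of $t_i$. Given bases $(\xi_i,\chi_i)$ of $T_i^*$, choose the rows $(0,\xi_1,\chi_1)$, $(\chi_2,0,\xi_2)$ and $(\xi_3,\chi_3,0)$. Then

$$\mathcal T=\xi_1\xi_2\xi_3+\chi_1\chi_2\chi_3.$$

Variation of the bases produces all eight monomials, so these forms fill an open set. The cubic $\lambda_1^2\lambda_2+\lambda_2^2\lambda_3+\lambda_3^2\lambda_1$ is nonsingular and has no pure cubes. Hence property 2 holds for almost all bases.

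For almost all bases, $\mathcal C$ also has a nonzero $\xi_1\xi_2\chi_3$ coefficient, and the dual bases are not $K_i$-orthogonal. Neither $\mathcal T$ nor $\mathcal T_B$ contains that monomial. In property 3, $\mathcal T_B$ must therefore be a multiple of $\mathcal T$. Comparing coefficients makes $B_1,B_2$ diagonal in the dual bases. A nonzero traceless $K_i$-self-adjoint operator has distinct eigenvalues and $K_i$-orthogonal eigenvectors, so both operators vanish.

*The probes.* At a real point of $\mathcal P=0$, the matrix $Q$ has rank two, since otherwise the cubic would be singular. Take a nonzero $X\in\operatorname{Ker}Q$. By (18), $X\in\operatorname{Ker}\Omega_f$. A skew form in dimension six has an even-dimensional kernel, so there is a second, independent kernel vector $Y$. This gives a probe.

By (18), $y=\operatorname{sp}(Y)$ satisfies $y^TQ=0$. Moreover $y\ne0$, since otherwise $Y\in\mathcal X$ and $QY=0$, contrary to the rank. Thus the adjugate of $Q$ is a nonzero multiple of $Xy^T$.

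*The signals.* The field $Z$ is determined by $\mathrm dx(Z)=g$ and $\sigma(Z)=-\mathrm d\sigma(X_a,X_b)$. By (2), $\mu$ is therefore a fixed smooth function of $z$ and the $p_i,\nu_i,K_i$.

Change the cubic Taylor coefficients of the object at contacts 1 and 2 by symmetric tensors $C_1,C_2$. This leaves the probes, $T_{z_0}\mathcal M$, and the first derivatives of $p_i,\nu_i$ unchanged. With the usual normalization, it adds $C_i(s_i,\cdot,\cdot)$ to the derivative of $K_i$ along $\Xi$. Put $B_i=K_i^{-1}C_i(s_i,\cdot,\cdot)$. By (15) and (18), the change in $\mathrm d\mu(\Xi)$ is

$$y^TQ(B_1t_1,B_2t_2,0)X.$$

By Jacobi's formula for the derivative of a determinant, this equals $\mathcal T_B(t)$ times a nonzero factor depending only on the probe.

In $K_i$-orthonormal coordinates $(w_1,w_2)$, choose $C_i$ to be the tensor of $w_1^3-3w_1w_2^2$. Then $B_i$ is traceless and vanishes only when $s_i=0$. For $\Xi\neq0$, property 3 shows that the cubic $\mathcal T_B(t(\lambda))$ is not a multiple of $\mathcal P$. The curve $\mathcal P=0$ is irreducible and has infinitely many real points. By Bézout's theorem, $\mathcal T_B$ is nonzero at one of them.

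The changes in $\mathrm d\mu$, taken over all probes, therefore span the dual of $\operatorname{Ker}\mathrm dq(z_0)$. Choose three probes that give a basis. The determinant of $(\mathrm d\mu_1,\mathrm d\mu_2,\mathrm d\mu_3)$ on this kernel is a polynomial in the cubic Taylor coefficients, and its part of degree three is nonzero. It is thus nonzero almost everywhere. ∎

### 5.2 An Explicit Symmetric Grasp

Let $r_1,r_2,r_3$ be horizontal unit vectors at $120^\circ$, let $\hat k$ be the vertical unit vector, and put $m_i=\hat k\times r_i$. Finger $i$ has an abduction axis through $r_i$ with direction $r_i+\hat k$. Its two flexion axes have direction $m_i$ and pass through $r_i$ and $r_i+\hat k$. The fingers touch a homogeneous ball of radius $1/2$, centered at $2\hat k$, at the points $2\hat k+r_i/2$.

The contact velocities generated by the joints are proportional to $m_i$, $2r_i+\hat k/2$ and $r_i+\hat k/2$, so Assumption 1 holds near $z_0$. Assumption 2 holds for any positive friction coefficient if the torque limit permits enough squeeze.

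The kernel $\mathcal S_i$ of $\varpi_i$ is the span of the joint twists of finger $i$. In the order $(v,\omega)$, it has the basis

$$(-m_i,\ r_i+\hat k),\qquad(\hat k,\ m_i),\qquad(r_i,\ 0).$$

For two different fingers these six twists are independent. Indeed, the two translations span the horizontal plane. Modulo them, any relation reduces to one between the orthogonal vectors $r_i-r_j$ and $m_i-m_j$.

Hence $\varpi_i$ maps $\mathcal S_j$ onto $\mathbb R^3$ for $j\ne i$. For distinct $i,j,l$, choosing $X\in\mathcal S_j$ and $Y\in\mathcal S_l$ gives an arbitrary component at contact $i$ in Assumption 3, and zero at the others. All three assumptions therefore hold for a small $\mathcal Z$, and the grasp is balanced.

### 5.3 Optimal Accuracy

The preceding results answer Problem 1 in the following cases.

**Corollary 1.** *Let Assumptions 1 and 2 hold, fix a sufficiently small $d$, and let $\delta$ be sufficiently small.*

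*(i) For a symmetric grasp satisfying Assumption 3,*

$$E_c(T)\asymp E_q(T)\asymp\delta+\delta^{3/2}T\qquad(t_*\le T\le c\delta^{-3/2}),$$

*and $E_c(\infty)\ge c$. For a balanced grasp, both errors are $\asymp\delta+\delta^{3/2}d^{1/2}T$ on $t_*\le T\le c/\rho$, with constants independent of $d$.*

*(ii) For almost every three-fingered grasp in the sense of Lemma 6, and a sufficiently small fixed operating region,*

$$E_c(T)\asymp\delta,\qquad E_q(T)\asymp\min\{\delta+\delta^{3/2}T,\ \delta^{3/5}\}\qquad(t_*\le T\le\infty).$$

*Proof.* Part (i) combines Theorem 1(a,b) with Theorem 2. In part (ii), Lemmas 5 and 6 and continuity give the hypotheses of Theorem 1(a,c) and of Theorems 3 and 4. For the upper bound on $E_q$, use Theorem 2 when $\rho T\le\delta^{3/5}$, and Theorem 4 otherwise. ∎

## 6. Conclusion

Matching bounds were obtained for the accuracy with which a rolling grasp can hold an object without vision, under a rank condition on the hand. For symmetric surfaces, a suitably scaled PID law already attains the best order of drift, and neither contact sensing nor an exact model improves it. For generic three-fingered grasps, active compensation stops the drift at order $\delta$ with contact locations, and at order $\delta^{3/5}$ with joint angles and the initial contact geometry.

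The bounds concern worst-case errors, rather than random noise or a particular quantizer, and their constants were not optimized. Grasps that are neither regular nor symmetric were not classified. With four or five fingers, the upper bound $\delta^{3/5}$ holds for probeable grasps, but probeability was not shown to be generic.
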